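\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.8cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb R}
\newcommand{\cP}{\mathcal P}
\newcommand{\cH}{\mathcal H}
\newcommand{\step}[1]{\smallskip\noindent{\bf Step #1:}}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\Ai}{Ai}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title[Delay-uniform stability near the Burgers limit]{Delay-uniform stability of a nonlinear time-delayed dispersive equation near the Burgers limit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider the equation $u_t-\nu u_{xx}+\mu u_{xxxx}+u(x,t-\tau)u_x+a(x)u=0$ on a bounded interval, with clamped ends and a bounded damping $a\ge0$. Let $R_*$ be the supremum of the radii, in the maximum norm, of the balls of initial histories on which solutions decay exponentially with constants independent of the delay. For the delayed Burgers equation ($\mu=0$), every ball has this property. We determine $R_*$ up to absolute constant factors when $\nu$, $a$ and the interval are fixed and $\mu$ is small. Its order is $\sqrt{\nu^3/\mu}\,(\log\frac1\mu)^{-2}$ if $a$ vanishes on a subinterval, and $\sqrt{\nu^3/\mu}\,(\log\log\frac1\mu)^{-2}$ if $a$ has a positive lower bound. First, we prove a substitute for the maximum principle, valid for all times and all drifts below this size. Then, we construct a time-periodic drift of the same order for which the linear equation has a growing solution.
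\end{abstract}

\subjclass[2020]{35K35, 35B35, 35B50, 35R10}
\keywords{Nonlinear dispersive equation, time-delay, delay-uniform stability, maximum principle}

\maketitle

\section{Introduction}

A delay in the convection velocity destroys the cancellation on which the energy estimate for Burgers-type equations rests. The model case is
\begin{equation}\label{burgers}
u_t-\nu u_{xx}+u(x,t-\tau)u_x=0 .
\end{equation}
Its exponential stability for small delays was proved by Liu \cite{liu} for Dirichlet conditions and by Smaoui and Mekkaoui \cite{sm} for periodic ones. Tang and Wang \cite{tw} approached it through the comparison principle, and a related Cauchy problem is studied in \cite{ku}. With Dirichlet conditions the size of the delay is in fact irrelevant. If the history is bounded by $R$, then so is the solution, by the maximum principle. Comparison with multiples of $e^{-\omega t}(2-e^{-kx})$, where $k>R/\nu$, then gives exponential decay with constants that do not involve $\tau$.

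Ammari, Chentouf and Smaoui \cite{acs} introduced the following perturbation of \eqref{burgers}, which they call a time-delayed dispersive equation:
\begin{equation}\label{main}
\left\{
\begin{array}{ll}
u_t-\nu u_{xx}+\mu u_{xxxx}+u(x,t-\tau)u_x+a(x)u=0, & 0<x<\ell,\ t>0,\\
u=u_x=0, & x\in\{0,\ell\},\ t>0,\\
u(x,s)=v(x,s), & 0<x<\ell,\ -\tau\le s\le0 .
\end{array}\right.
\end{equation}
Here $\nu,\mu,\tau>0$, $0\le a\in L^\infty(0,\ell)$ and $v\in C([-\tau,0];H^2_0(0,\ell))$. They proved global well-posedness, and exponential decay of $\|u_{xx}\|_{L^2}$ for delays below a bound which depends on $v$. Their proof requires $a>a_0>0$, sign conditions on $a''$ and $a^{(4)}$, and $\nu^2<4\mu\sqrt{a_0}$. The same authors later studied the undamped problem by a fixed point method \cite{acs2}. The condition on $\nu$ excludes the limit $\mu\to0$, in which one expects to recover the much stronger stability of \eqref{burgers}. The maximum principle, however, fails for every $\mu>0$, and the direct energy estimate only absorbs velocities which stay bounded as $\mu\to0$.

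We ask how much of the delay-uniform stability of \eqref{burgers} survives in \eqref{main}. Let $\|v\|_\infty$ be the maximum of $|v|$ over $[0,\ell]\times[-\tau,0]$. Define $R_*$ as the supremum of the numbers $R\ge0$ for which there are $M,\omega>0$ such that
\begin{equation}\label{uniform}
\|u_{xx}(t)\|_{L^2}\le Me^{-\omega t}\|v_{xx}(0)\|_{L^2}\quad\text{for all }t\ge0,\text{ all }\tau>0\text{ and all }v\text{ with }\|v\|_\infty\le R .
\end{equation}
The damping enters the answer through one number, which measures the longest interval on which it is negligible:
\begin{equation}\label{Y}
Y=\max\Big\{y\ge0:\ \int_{I'}a\,dx\le\sqrt{\nu^3/\mu}\;e^{-y}\text{ for some interval }I'\subset[0,\ell]\text{ of length }y\sqrt{\mu/\nu}\Big\}.
\end{equation}
We prove two matching estimates. There are absolute constants $c,C>0$ such that, for any fixed $\nu$, $\ell$, $a$ and all sufficiently small $\mu$,
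\begin{equation}\label{answer}
\frac{c}{\log^2Y}\sqrt{\frac{\nu^3}{\mu}}\ \le\ R_*\ \le\ \frac{C}{\log^2Y}\sqrt{\frac{\nu^3}{\mu}} .
\end{equation}
In particular $R_*\to\infty$ as $\mu\to0$, with no smoothness, concavity or strict positivity of $a$. The factor $\sqrt{\nu^3/\mu}$ is the one suggested by dimensional analysis, but $Y\to\infty$ as $\mu\to0$, so this order is never attained. One has $\log Y\asymp\log\frac1\mu$ if $a$ vanishes on a subinterval, and $\log Y\asymp\log\log\frac1\mu$ if $a\ge a_0>0$. The upper bound concerns the uniform estimate \eqref{uniform}. It uses a sequence of long delays and does not assert that an individual solution of \eqref{main} fails to converge.

Both bounds come from the linear equation with an arbitrary bounded drift $b(x,t)$. Local and eventual positivity are known for autonomous fourth-order parabolic equations; see \cite{bg,dgm} and the references therein. Here we need to know how long positivity in a space-time cone resists a time-dependent drift of size $\eps$, and we show that it lasts at least until time $\exp(c/\sqrt\eps)$. We use exponential conjugation, as in Davies \cite{davies}, and a chain argument of the kind used for Aronson's bounds \cite{aronson}, adapted to a kernel which changes sign. The idea behind the logarithm is due to Khanin, Khmelev and Sobolevskii \cite{kks}. They showed, for Hamilton--Jacobi equations with bounded time-dependent potentials, that minimizers can be accelerated to a power of the logarithm of the available time, and no further. In our problem such an acceleration carries the logarithmic slope of a solution to the inflection point of $k^2-k^4$, where positivity is lost.

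Section 2 contains the rescaling of the problem and a local estimate. The lower bound in \eqref{answer} is proved in Section 3 and the upper bound in Section 4. We close with two open questions.

\section{Setting of the problem}

We measure $x$ in units of $\sqrt{\mu/\nu}$, $t$ in units of $\mu/\nu^2$, and $u$ in units of $V=\sqrt{\nu^3/\mu}$. This turns \eqref{main} into the same problem with $\nu=\mu=1$ on $I=(0,L)$, where $L=\ell\sqrt{\nu/\mu}$, and multiplies the damping by $\mu/\nu^2$. All lemmas and proofs are written in these units, while the theorems and the corollary are stated in the original ones. In the new units, $Y$ is the largest length of an interval $I'\subset \bar I$ with $\int_{I'}a\le e^{-|I'|}$.

The norms of $L^2$, $L^1$ and $L^\infty$ are written $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_\infty$. The letters $c$ and $C$ stand for positive absolute constants which may change from line to line. We put
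\[
H(k)=k^2-k^4,\qquad \varsigma(t)=\max\{t^{1/4},t^{1/2}\}.
\]
For bounded measurable $a$ and $b$, consider the linear problem
\begin{equation}\label{lin}
\cP u:=u_t-u_{xx}+u_{xxxx}+b(x,t)u_x+a(x)u=0\ \text{ in }I,\qquad u=u_x=0\ \text{ on }\partial I .
\end{equation}
By standard parabolic theory, each $u(0)\in H_0^2(I)$ gives a unique solution, which belongs to $C([0,T];H_0^2)\cap L^2(0,T;H^4)\cap H^1(0,T;L^2)$ for all $T$. Taking $b=u(\cdot,\cdot-\tau)$ on the successive intervals $[n\tau,(n+1)\tau]$ produces the global solution of \eqref{main} found in \cite[Theorem 2.1]{acs}.

\begin{lemma}\label{local}
Let $|a|,|b|\le\eps\le1$ and let $u$ solve \eqref{lin}. For $x_0\in I$ and $0<T\le1/\eps$,
\begin{gather}
|u(x_0,T)|\le C\min\Big\{1,\Big(\frac{\dist(x_0,\partial I)}{\varsigma(T)}\Big)^{1/2}\Big\}\|u(0)\|_\infty,\label{loc1}\\
\int_{1/2}^1\|u(t)\|^2_{H^3(I\cap(x_0-1,x_0+1))}\,dt\le C\|u(0)\|_\infty^2 .\label{loc2}
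\end{gather}
\end{lemma}

\begin{proof}
Rescale time by $T$ and space by $\varsigma(T)$. The principal part becomes $A=\beta\partial_x^4-\alpha\partial_x^2$ with $\alpha,\beta>0$ and $\max\{\alpha,\beta\}=1$, and the other coefficients are bounded by $1$. In the new variables set
\[
z=u/\cosh(x-x_0),\qquad E=\beta\|z_{xx}\|^2+\alpha\|z_x\|^2+\|z\|^2 .
\]
Then $z$ is clamped, $\|z\|_{H^1}^2\le CE$, and
\[
z_t+Az=-4\beta\tanh(x-x_0)z_{xxx}+f,\qquad\|f\|\le CE^{1/2}.
\]
Multiplying by $z$, and integrating the third-order term by parts once, we get $\frac d{dt}\|z\|^2+E\le C\|z\|^2$.

Next, $\|z_{xxx}\|\le C(h\|z_{xxxx}\|+h^{-1}\|z_{xx}\|)$ for every $h>0$. When $h$ exceeds the length of the interval, this holds because $z_{xxx}$ has a zero, by Rolle's theorem. Take for $h$ a small multiple of $\sqrt\beta$ and use $\beta\|z_{xxxx}\|\le\|Az\|+\|z_{xx}\|$. This gives $4\beta\|z_{xxx}\|\le\frac12\|Az\|+CE^{1/2}$. Multiplying the equation by $Az+z$, we obtain $E'+\frac12\|Az\|^2\le CE$.

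The first differential inequality bounds $\int_0^1E\,dt$ by $C\|z(0)\|^2$. The second one, multiplied by $t$, then yields
\[
E(1)+\int_{1/2}^1\big(E+\|Az\|^2\big)dt\le C\|z(0)\|^2\le C\|u(0)\|_\infty^2 .
\]
Since $z$ vanishes at the endpoints, \eqref{loc1} follows. The case $T=1$ gives \eqref{loc2}.
\end{proof}

\section{Exponential stability}

In this section we prove the lower bound in \eqref{answer}. We begin with the fundamental solution $G(x,t;y,s)$ of $\cP$ on the whole line.

\begin{lemma}\label{kernel}
There are absolute constants $\gamma\in(0,1)$, $t_*\ge25$ and $c_0>0$ with the following property. Let $\eps$ be small enough and $|a|,|b|\le\eps$ on the line. Put $T_\eps=\exp(c_0\eps^{-1/2})$, $\sigma=t-s$ and $r=|x-y|$. Then
\begin{align}
|G|&\le C\sigma^{-1/4}e^{-\gamma(r+\sigma)}&&\text{if }r\ge\sigma/5\text{ or }\sigma\le t_*,\label{Gup}\\
G&\ge c\,\sigma^{-1/2}e^{-C\eps\sigma-r^2/\sigma}&&\text{if }r\le\sigma/5\text{ and }t_*\le\sigma\le T_\eps.\label{Glow}
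\end{align}
\end{lemma}

\begin{proof}
Write $\zeta=(x-y)/\sigma$ and $\Lambda(\zeta)=\max_{|k|\le1/4}(k\zeta-H(k))$. The function $\Lambda$ is even and convex. For $|\zeta|\le H'(1/4)=7/16$, the maximum is attained where $H'(k)=\zeta$, and $\Lambda''=1/H''(k)\in[1/2,1]$.

\step1 For $|k|\le1/4$ let $q^k=e^{k(x-y)-\sigma H(k)}G$. When $a=b=0$, this kernel equals $p^k_\sigma(x-y)$, where
\[
p^k_\sigma\big(\sigma H'(k)+x\big)=\frac1{2\pi}\int_\R\exp\Big(-i\xi x+\sigma\big[-(1-6k^2)\xi^2+4ik\xi^3-\xi^4\big]\Big)d\xi .
\]
With $\varsigma=\varsigma(\sigma)$, the functions $x\mapsto\varsigma\,p_\sigma^k(\sigma H'(k)+\varsigma x)$ form a bounded subset of the Schwartz class. As $\sigma\to\infty$, their values at $0$ converge to $(4\pi(1-6k^2))^{-1/2}>1/4$, uniformly in $k$. Hence there is $t_*\ge25$ such that
\begin{equation}\label{free}
\max_{j=0,1}\varsigma^j\big(\|\partial_x^jp^k_\sigma\|_1+\varsigma\|\partial_x^jp^k_\sigma\|_\infty\big)\le C\quad(\sigma>0),\qquad p^k_\sigma(\sigma H'(k))\ge\tfrac14\sigma^{-1/2}\quad(\sigma\ge t_*).
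\end{equation}

In general, for fixed $(y,s)$, we have $q^k=p^k_\sigma(\cdot-y)+\mathcal Dq^k$, where
\[
(\mathcal Dz)(\sigma)=\int_0^\sigma p^k_{\sigma-\sigma'}*\big[-bz_x+(kb-a)z\big](\sigma')\,d\sigma'
\]
and $b$ is evaluated at time $s+\sigma'$. Let $T_0=\delta/\eps\ge t_*$, and take as norm the supremum over $0<\sigma\le2T_0$ of the first expression in \eqref{free}. If $z$ has norm one, the bracket $f$ satisfies $\|f\|_1+\varsigma\|f\|_\infty\le C\eps(1+\varsigma^{-1})$. Split the integral at $\sigma/2$. For the $L^\infty$ bounds, put $f$ in $L^1$ on the first half and in $L^\infty$ on the second. Young's inequality shows that $\mathcal D$ has norm at most $C\eps T_0=C\delta$.

We fix the absolute constant $\delta$ small. The Neumann series then converges, which constructs $G$, and $|q^k-p_\sigma^k(x-y)|\le C\delta/\varsigma$. For $\sigma\le2T_0$ we obtain $\int|q^k|\,dx\le C_0$ and $|q^k|\le C_0/\varsigma$, together with
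\begin{equation}\label{base}
G\ge\tfrac15\sigma^{-1/2}e^{-\sigma\Lambda(\zeta)}\qquad\text{for }|\zeta|\le2/5,\quad t_*\le\sigma\le2T_0 .
\end{equation}

\step2 Let $T\in[T_0,2T_0]$. Composing $n$ kernels $q^k$ and optimizing in $k$, we find
\begin{equation}\label{iter}
|G|\le C_0^nT^{-1/2}e^{-nT\Lambda(\zeta)}\qquad\text{for }\sigma=nT,\quad\zeta\in\R .
\end{equation}
Thus $|G|\le C\varsigma^{-1}e^{C\eps\sigma-\sigma\Lambda(\zeta)}$ for all $\sigma>0$. If $|\zeta|\ge1/5$, the choice $|k|=1/10$ gives $\sigma\Lambda(\zeta)\ge r/20\ge r/40+\sigma/200$. This proves \eqref{Gup} with $\gamma=1/400$.

\step3 Fix $K\ge12$ with $C_0^2e^{-K^2/2}\le1/25$, and let $\vartheta=K/\sqrt T$. We claim that, as long as $j\vartheta\le1/5$,
\begin{equation}\label{ind}
G\ge5^{-n}T^{-1/2}e^{-nT\Lambda(\zeta)}\qquad\text{for }\sigma=nT,\quad n=2^j,\quad|\zeta|\le\tfrac25-j\vartheta .
\end{equation}
For $j=0$ this is \eqref{base}. Assume it for $j$, and let $\sigma=2nT$ and $|\zeta|\le\frac25-(j+1)\vartheta$. In the identity
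\[
G(x,t;y,s)=\int_\R G(x,t;z,s+nT)\,G(z,s+nT;y,s)\,dz
\]
put $z=\frac12(x+y)+nT\xi$, so that the two factors have velocities $\zeta\mp\xi$. The even convex function $\Omega(\xi)=\Lambda(\zeta+\xi)+\Lambda(\zeta-\xi)-2\Lambda(\zeta)$ lies between $\xi^2/2$ and $\xi^2$ for $|\xi|\le\vartheta$. Therefore $\Omega(\xi)\ge\vartheta|\xi|/2$ for $|\xi|\ge\vartheta$.

For $|\xi|\le\vartheta$ both factors satisfy \eqref{ind}, and we keep only the part $|\xi|\le1/(n\sqrt T)$. For $|\xi|>\vartheta$ we use \eqref{iter}. This gives
\begin{align*}
e^{2nT\Lambda(\zeta)}G&\ge5^{-2n}T^{-1/2}\int_{-1}^1e^{-\xi^2}d\xi-2nC_0^{2n}\int_\vartheta^\infty e^{-nT\vartheta\xi/2}d\xi\\
&\ge T^{-1/2}\Big(\frac43\,5^{-2n}-\frac4K\big(C_0^2e^{-K^2/2}\big)^n\Big)\ge5^{-2n}T^{-1/2},
\end{align*}
which proves the claim.

If $c_0$ is small, every $\sigma\in[T_0,T_\eps]$ can be written as $2^jT$ with $T\in[T_0,2T_0]$ and $j\le\sqrt{T_0}/(5K)$. Since $n\le\eps\sigma/\delta$ and $\Lambda(\zeta)\le\zeta^2$, the bounds \eqref{base} and \eqref{ind} imply \eqref{Glow}.
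\end{proof}

The next lemma replaces the maximum principle.

\begin{lemma}\label{maxp}
There are absolute constants $\eps_0\in(0,\frac14)$ and $C_1\ge1$ such that, if
\[
0<\eps\le\eps_0,\qquad|b|\le\eps,\qquad0\le a\le\eps,\qquad Y\le T_\eps^{1/2},
\]
then every solution of \eqref{lin} satisfies $\|u(t)\|_\infty\le C_1e^{-\omega t}\|u(0)\|_\infty$ for $t\ge0$, with $\omega=\eps e^{-L}$.
\end{lemma}

\begin{proof}
We shall choose a large constant $m$, then a small constant $\kappa\le\gamma/(8m)$, and finally $\eps_0\le\kappa^2/20$. The function $\tilde u=e^{\omega t}u$ solves $(\cP-\omega)\tilde u=0$, and $|a-\omega|\le\eps$. Let
\[
\psi(x)=e^{-\kappa x}+e^{-\kappa(L-x)},\qquad\Phi=4-\psi\in[2,4].
\]
Since $|\psi'|\le\kappa\psi$ and $\omega\Phi\le4\eps\psi$, we have
\[
(\cP-\omega)\Phi=f+a\Phi,\qquad f=H(\kappa)\psi-b\psi'-\omega\Phi,\qquad\tfrac12\kappa^2\psi\le f\le2\kappa^2\psi .
\]
By \eqref{loc1} and linearity, it suffices to show that $|\tilde u|<\Phi$ for all times whenever $|\tilde u|\le1$ for $0\le t\le1/\eps$.

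\step1 Suppose that $|\tilde u|$ reaches $\Phi$ for the first time at $(x_0,t_0)$, so that $t_0>1/\eps$. Changing the sign of $u$ if necessary, we may assume that $z=\Phi-\tilde u$ satisfies $z(x_0,t_0)=0$ and $0\le z\le8$ for $t\le t_0$. Let $d=\dist(x_0,\partial I)$. Applying \eqref{loc1} on $[t_0-1/\eps,t_0]$ gives $d\ge c\eps^{-1/2}$. Hence
\begin{equation}\label{Tlarge}
T:=\min\{d,\ t_0-1,\ T_\eps\}\ge c\eps^{-1/2}.
\end{equation}

Extend $b$ and $a-\omega$ by zero to the line, let $G$ be the corresponding kernel, and put $g(y,\sigma)=G(x_0,t_0;y,t_0-\sigma)$ and $r=|y-x_0|$. By Lemma \ref{kernel}, the negative part of $g$ satisfies
\begin{equation}\label{neg}
g^-\le C\sigma^{-1/4}e^{-\gamma(r+\sigma)}\qquad\text{for all }y\text{ and }0<\sigma\le T .
\end{equation}
Let $0\le\chi\le1$ be a cutoff with bounded derivatives, supported in $\{r<T\}$ and equal to $1$ for $r\le T-1$. Duhamel's formula for $\chi z$ at $(x_0,t_0)$ reads $0=I_0+I_1+I_2+I_3$, where
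\begin{align*}
I_0&=\int g(y,T)\,\chi\, z(y,t_0-T)\,dy,& I_1&=\int_0^T\!\!\int g\chi f\,dy\,d\sigma,\\
I_2&=\int_0^T\!\!\int g\chi a\Phi\,dy\,d\sigma,& I_3&=\int_0^T\!\!\int g\,[\cP,\chi]z\,dy\,d\sigma .
\end{align*}

\step2 The commutator has order three and is supported in $T-1\le r\le T$, where \eqref{Gup} applies. By \eqref{loc2}, used on successive time intervals, and the Cauchy--Schwarz inequality, $|I_3|\le Ce^{-\gamma T}$.

By \eqref{neg}, $I_0\ge-Ce^{-\gamma T}$. If $T=t_0-1$, then $z(\cdot,t_0-T)\ge1$, and \eqref{Glow} on $\{r\le\sqrt T\}$ improves this to $I_0\ge ce^{-C\eps T}-Ce^{-\gamma T}$.

For $I_1$, note that $e^{-\kappa r}\le\psi(y)/\psi(x_0)\le e^{\kappa r}$. Use \eqref{Glow} on the set $\{t_*\le\sigma\le\kappa^{-2},\ r\le\sqrt\sigma\}$ and \eqref{neg} elsewhere. With constants independent of $\kappa$,
\[
I_1\ge\kappa^2\psi(x_0)\big[c(\kappa^{-2}-t_*)-C\big].
\]
For small $\kappa$, this gives $I_1\ge ce^{-\kappa d}$.

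\step3 Since $a\Phi$ does not depend on time, $I_2=\int\Gamma\chi a\Phi\,dy$ with $\Gamma(y)=\int_0^Tg\,d\sigma$. By \eqref{neg}, $\Gamma\ge-Ce^{-\gamma r}$. Let $m\ge\max\{t_*,2/\gamma\}$, and suppose that $2m(1+r)\le T$. Integrating \eqref{Glow} over $m(1+r)\le\sigma\le2m(1+r)$, we get $\Gamma\ge(c\sqrt m-C)e^{-\gamma r}$, provided $\eps m$ is small. We fix $m$ so that $c\sqrt m-C\ge1$. As $\kappa\le\gamma/(8m)$, it follows that
\[
I_2\ge e^{-\kappa T}\int_{r\le\kappa T}a\,dy-Ce^{-4\kappa T}.
\]
If $T=T_\eps$, the interval $\{r\le\kappa T\}\subset I$ is longer than $Y$, so the last integral exceeds $e^{-2\kappa T}$.

\step4 According as $T$ equals $d$, $t_0-1$ or $T_\eps$, the term $I_1$, $I_0$ or $I_2$ contains a positive contribution of at least $ce^{-3\kappa T}$. In every case,
\[
0\ge ce^{-3\kappa T}-Ce^{-4\kappa T}.
\]
This contradicts \eqref{Tlarge} when $\eps_0$ is small.
\end{proof}

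We can now return to the delayed problem.

\begin{theorem}\label{stab}
There are absolute constants $c_*,C_1>0$ with the following property. Assume that
\begin{equation}\label{hyp}
0\le a\le\frac{c_*}{\log^2(2+Y)}\,\frac{\nu^2}{\mu},\qquad\|v\|_\infty\le\frac{c_*}{\log^2(2+Y)}\sqrt{\frac{\nu^3}\mu}.
\end{equation}
Then, whatever the delay $\tau>0$, the solution of \eqref{main} satisfies
\[
\|u(t)\|_\infty\le C_1e^{-\omega t}\|v(0)\|_\infty,\qquad\|u_{xx}(t)\|\le Me^{-\omega t}\|v_{xx}(0)\|,\qquad t\ge0,
\]
where $M,\omega>0$ depend only on $\nu,\mu,\ell$ and $a$.
\end{theorem}

\begin{proof}
Let $\eps=C_1c_*/\log^2(2+Y)$. For small $c_*$ we have $\eps\le\eps_0$ and $Y\le T_\eps^{1/2}$. In the rescaled variables, \eqref{hyp} gives $0\le a\le\eps$ and $|v|\le\eps/C_1$.

Suppose that $|u|\le\eps$ for $-\tau\le t\le n\tau$, which is true for $n=0$. Then $b=u(\cdot,\cdot-\tau)$ is bounded by $\eps$ on $[0,(n+1)\tau]$. On this interval, Lemma \ref{maxp} gives $\|u(t)\|_\infty\le C_1e^{-\omega t}\|v(0)\|_\infty\le\eps$. The first estimate follows by induction.

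Multiplying the equation by $u_{xxxx}$ and interpolating, we get $\frac d{dt}\|u_{xx}\|^2+\|u_{xx}\|^2\le C\|u\|^2$. Since $2\omega<1$, the second estimate follows from the first.
\end{proof}

\begin{remark}
Only the size of the velocity was used. For an integer $p\ge1$, the theorem therefore holds for the nonlinearity $u^p(x,t-\tau)u_x$, proposed in the conclusion of \cite{acs}. The second condition in \eqref{hyp} becomes $C_1^{p-1}\|v\|_\infty^p\le c_*\sqrt{\nu^3/\mu}/\log^2(2+Y)$.
\end{remark}

\section{Optimality of the radius}

We now construct a small drift for which \eqref{lin} has a growing solution. A stationary drift keeps two plateaus of opposite signs apart, with an exponentially small leak between them. Once in each period, a perturbation of the drift produces a much larger leak in the wrong direction, so that the jump between the plateaus increases.

Let $N$ be a large absolute constant, fixed in the next proof, and let $J$ be an integer tending to infinity. Put
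\[
h=\frac1{N+J},\quad k_*=\frac1{\sqrt6},\quad\kappa=k_*N^2h^2,\quad\beta=\kappa-\kappa^3,\quad D=16^Jh^{-6},\quad X=D^2 .
\]
The polynomial $\cH(k)=H(k)-\beta k$ satisfies $\cH(\kappa)=0$ and $\cH''(k_*)=0$. Let $K_t$ be the convolution kernel which solves the Cauchy problem on the line for
\[
\cP_\beta=\partial_t-\cH(\partial_y)=\partial_t-\partial_y^2+\partial_y^4+\beta\partial_y .
\]
A shift of the Fourier contour gives $\int|K_t(z)|e^{2|z|}dz\le Ce^{Ct}$. We also fix a smooth even function $0\le\chi\le1$, equal to $1$ on $[-\frac12,\frac12]$ and supported in $[-\frac34,\frac34]$.

\begin{lemma}\label{accel}
For a suitable $N$ and all large $J$, there are smooth functions $w(y,t)$ and $\tilde b(y,t)$ on $\R^2$, and numbers $0<t_1\le D$, $|d|\le D$ and $n_0\ge h^{-4}$, such that:
\begin{enumerate}
\item[(i)] $\cP_\beta w+\tilde bw_y=0$. Outside the square $(-D,D)^2$ we have $w=e^{\kappa y}$ and $\tilde b=0$. Inside it, $w$, $\tilde b$ and their first four $y$-derivatives are bounded by $e^{CD}$.
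\item[(ii)] $\|\tilde b\|_\infty\le Ch^2$ and $D\|\tilde b\|_\infty^2\le n_0/2$.
\item[(iii)] $\displaystyle Q:=e^{-\kappa d}\int_{|y|\le X/4}w_y(d-y,0)\,\big(K_{t_1}*w(\cdot,0)\big)(y)\,dy\le-e^{n_0}$.
\end{enumerate}
\end{lemma}

\begin{proof}
We raise the logarithmic slope of $w$ from $\kappa$ to $k_*$ through nested parallelograms.

\step1 For $0\le j\le J$ let $k_j=k_*h^2(N+j)^2$ and $r_j=16^{-j}D$. Set
\[
\delta_j=k_{j+1}-k_j,\quad\gamma_j=\frac{\cH(k_{j+1})-\cH(k_j)}{\delta_j}\quad(j<J),\qquad\delta_J=h,\quad\gamma_J=\cH'(k_*),
\]
and $n_j=\delta_j^2r_j$. For all $j$ we have $\delta_j\le3k_*h^2(N+j)$, whence
\begin{equation}\label{delta}
\delta_j\le3k_j/N,\qquad\delta_j^2\le4h^2k_j .
\end{equation}
Moreover $\delta_{j+1}\le2\delta_j$, so $n_j\ge4n_{j+1}$, and $n_J=h^{-4}$. Since $|\cH''|\le2$ on $[0,k_*]$, we have $|\gamma_j-\cH'(k_j)|\le2\delta_j$ and $|\gamma_{j+1}-\gamma_j|\le6\delta_j$. Define
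\[
s_j=\delta_j(y+\gamma_jt),\qquad\chi_j=\chi(t/r_j)\,\chi(s_j/n_j).
\]
On the support of $\chi_{j+1}$ we have $|y+\gamma_jt|\le\frac34(\delta_{j+1}+6\delta_j)r_{j+1}\le\frac38\delta_jr_j$. Thus $\chi_j=1$ on a neighbourhood of this support. The support of $\chi_0$ lies in $(-D,D)^2$.

Let $\pi_j(s)=s$ for $j<J$ and $\pi_J(s)=-\log\cosh s$. We take
\[
w=e^\theta,\qquad\theta=\kappa y+\sum_{j=0}^J\theta_j,\qquad\theta_j=\chi_j\,\big(n_j+\pi_j(s_j)\big).
\]

\step2 In this step the constants do not depend on $N$. Regarded as a function of $(s_j,\delta_j^2t)$, the term $\theta_j$ has derivatives of each positive order bounded by an absolute constant. Hence
\[
|\partial_y^i\theta_j|\le C\delta_j^i\quad(1\le i\le4),\qquad|(\partial_t-\cH'(k_j)\partial_y)\theta_j|\le C\delta_j^2 .
\]
By the nesting of the supports, every point has a neighbourhood on which, for some $j$,
\[
\theta=k_jy+\cH(k_j)t+\text{const}+\theta_j .
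\]
For large $N$, \eqref{delta} gives $k_j/2\le\theta_y\le2k_j<1$ there. Taylor's formula for $\cH$ at $k_j$ yields
\[
w^{-1}\cP_\beta w=\theta_t-\cH(\theta_y)+O(\delta_j^2)=(\partial_t-\cH'(k_j)\partial_y)\theta_j+O(\delta_j^2)=O(\delta_j^2).
\]
By \eqref{delta}, the function $\tilde b=-\cP_\beta w/w_y$ therefore satisfies $|\tilde b|\le C_2h^2$, with $C_2$ independent of $N$. Since $n_0=\delta_0^2D\ge\frac23N^2h^4D$, we obtain (ii) by fixing $N\ge2C_2$.

Let $\Sigma=\sum_jn_j$, so that $n_0\le\Sigma\le\frac43n_0\le D$. The bounds in (i) follow from $|\theta-\kappa y|\le2\Sigma$, the boundedness of the derivatives of $\theta$, and $\theta_y\ge\kappa/2$.

\step3 From now on $t=0$. For $|y|\le h^{-5}/2$, the function $w$ coincides with
\[
w_*(y)=e^{\Sigma+k_*y}\sech(hy).
\]
We first compute $Q_*=(w_*'*K_{t_1}*w_*)(d)$. Choose a point $z_0$ at which the Airy function is negative. For a constant $\Theta$ to be fixed, let
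\[
t_1=\frac{\Theta^3}{12k_*h^3},\qquad d=-\gamma_Jt_1+\frac{z_0\Theta}h .
\]
The Fourier transform of $\sech(hy)$ is $\frac\pi h\sech\frac{\pi\xi}{2h}$, and
\[
\cH(k_*+i\xi)=\cH(k_*)+i\gamma_J\xi+4ik_*\xi^3-\xi^4 .
\]
Substituting $\xi=h\eta/\Theta$, we obtain
\[
Q_*=\frac{\pi e^{2\Sigma+k_*d+t_1\cH(k_*)}}{2h\Theta}\int_\R\Big(k_*+\frac{ih\eta}\Theta\Big)\sech^2\Big(\frac{\pi\eta}{2\Theta}\Big)\exp\Big(iz_0\eta+\frac{i\eta^3}3-\frac{h\eta^4}{12k_*\Theta}\Big)d\eta .
\]
As $h\to0$, the integral tends to $2\pi k_*(\Ai*\varpi_\Theta)(z_0)$, where $\varpi_\Theta$ is the probability density with Fourier transform $\sech^2(\pi\eta/2\Theta)$. These densities form an approximate identity as $\Theta\to\infty$, and $\Ai$ is bounded and continuous. We fix $\Theta$ so that the limit is negative. For large $J$,
\begin{equation}\label{Qstar}
t_1+|d|\le Ch^{-3},\qquad Q_*\le-\exp(2\Sigma-Ch^{-3}).
\end{equation}

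\step4 The number $e^{\kappa d}Q$ is the integral of $w_y(d-y)K_{t_1}(z)w(y-z)$ over $|y|\le X/4$, $z\in\R$. Likewise, $Q_*$ is the integral over $\R^2$ of the same expression with $w_*$ in place of $w$. The two integrands agree when $|y|,|z|\le h^{-5}/4$.

Both $w$ and $w_*$ have logarithmic derivatives in $(0,1)$. The first integrand is thus bounded by $e^{|d|+|z|}|K_{t_1}(z)|\,w(y)w(-y)$, and similarly for the second. The odd terms of $\theta$ cancel in this product, so
\[
w(y)w(-y)\le\exp\big(2\Sigma-2\min\{h^{-4},\log\cosh hy\}\big),\qquad w_*(y)w_*(-y)=e^{2\Sigma}\sech^2(hy).
\]
We use these bounds for $|y|>h^{-5}/4$, and the exponential moment of $K_{t_1}$ for $|z|>h^{-5}/4$. They give
\[
|e^{\kappa d}Q-Q_*|\le CX\exp\big(2\Sigma+Ch^{-3}-\tfrac12h^{-4}\big).
\]
Since $\log X\le C/h$ and $\Sigma\ge n_0\ge h^{-4}$, (iii) follows from \eqref{Qstar}.
\end{proof}

\begin{lemma}\label{growth}
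There is an absolute constant $Y_0$ with the following property. If $0\le a\le1$ and $Y\ge Y_0$, there are a drift $b$, periodic in time with some period $P$, a number $\lambda>0$ and a solution $u$ of \eqref{lin} such that
\[
\|b\|_\infty\le C/\log^2Y,\qquad\|u(nP)\|\ge(1+\lambda)^n\quad(n\ge0).
\]
\end{lemma}

\begin{proof}
Take $J=\lfloor\frac16\log Y\rfloor$, so that $6X\le Y$ when $Y_0$ is large. After a translation,
\begin{equation}\label{asmall}
(-3X,3X)\subset I,\qquad\|a\|_{L^2(-3X,3X)}\le e^{-3X}.
\end{equation}
Put $\lambda=e^{-\kappa X}$. We shall use repeatedly that, as $J\to\infty$,
\[
X=e^{o(n_0)},\qquad e^{D}=\lambda^{-o(1)},\qquad\lambda=e^{-o(X)} .
\]

\step1 We define the stationary drift through a weight. The roots of $k^3-k+\beta$ are $\kappa$, $\kappa'$ and $-\kappa''$, with $\kappa',\kappa''\to1$. Fix a smooth function $\langle s\rangle$ equal to $|s|$ for $|s|\ge1$, and set
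\[
\rho(x)=c_\rho\Big(e^{-\langle\kappa(|x|-X)\rangle}+\lambda\frac\kappa{\kappa''}e^{-\kappa''|x|}\Big),\qquad b_0=\frac{\rho'''-\rho'}\rho ,
\]
where $c_\rho\asymp\kappa$ is determined by $\int_0^\infty\rho=1$. Since $\rho'(0\pm)=0$, we have $\rho\in W^{3,\infty}$. Moreover $\rho\asymp\kappa e^{-\kappa||x|-X|}$ and $|\rho^{(i)}|\le C\kappa\rho$ for $i=1,2,3$. In particular $|b_0|\le C\kappa$. For $|x|\le X-1/\kappa$ we have $b_0=-\beta\operatorname{sgn}x$.

Write $\|z\|_\rho^2=\int_I\rho z^2$. For clamped $z$, integration by parts gives
\[
\int_I\rho z\,(-z_{xx}+z_{xxxx}+b_0z_x)=\int_I\rho z_{xx}^2+\int_I(\rho-2\rho'')z_x^2 .
\]
Consequently, for any drift $b$,
\begin{equation}\label{energy}
\frac12\frac d{dt}\|z\|_\rho^2+\frac12\|z_x\|_\rho^2\le\|b(t)-b_0\|_\infty^2\|z\|_\rho^2+\|\cP z\|_\rho\|z\|_\rho .
\end{equation}

Let $F$ be the odd function given for $x\le0$ by
\[
F(x)=1-\alpha e^{\kappa x}+(\alpha-1)e^{\kappa'x},\qquad\alpha=\frac{\kappa'^2}{\kappa'^2-\kappa^2}.
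\]
Since $F(0)=F''(0)=0$, it belongs to $W^{4,\infty}$. Let $\zeta$ be a cutoff supported in $(-3X,3X)$ and equal to $1$ for $|x|\le3X-1$. For $|p|\le2$ put $\varphi_p=\zeta(F+p)$. Then
\begin{equation}\label{res}
\|-\varphi_p''+\varphi_p''''+b_0\varphi_p'+a\varphi_p\|_\rho\le C\lambda .
\end{equation}
Indeed, the last term is controlled by \eqref{asmall}. The sum of the other three vanishes for $|x|\le X-1/\kappa$ and is $O(\lambda)$ for $X-1/\kappa\le|x|\le3X-1$. It is bounded for $3X-1\le|x|\le3X$, where $\rho\le C\lambda^2$.

\step2 Put $y=x+X/2$, $t_2=t_1+D$ and $t_3=t_2+X^2$. Note that $b_0=\beta$ for $|y|\le3X/8$. On the period $[-D,t_3)$ we define
\[
b=\begin{cases}b_0+\tilde b(y,t),&-D\le t<0,\\ b_0+\tilde b(d-y,t_1-t),&t_1\le t<t_2,\\ b_0,&\text{otherwise.}\end{cases}
\]
Then $|b|\le Ch^2\le C/\log^2Y$. Consider the set
\[
\mathcal N=\{z\in H_0^2(I):\ \|z-\varphi_p\|_\rho\le\lambda X^3\text{ for some }|p|\le2\}.
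\]
Its elements satisfy $\|z\|\ge\|z\|_\rho\ge1$. By linearity and a shift of time, it is enough to prove that
\begin{equation}\label{goal}
u(-D)\in\mathcal N\quad\Longrightarrow\quad u(t_3)\in m\,\mathcal N\ \text{ for some }m\ge1+\lambda .
\end{equation}

Let $u(-D)\in\mathcal N$, with parameter $p$. The difference $b-b_0$ is supported in $|y|\le2D$, where $\rho$ and $|F'|$ are at most $\lambda^{1/2}e^{CD}$. Hence $\|\cP\varphi_p\|_\rho\le\lambda^{3/4}e^{CD}$. Since $b=b_0$ outside two time intervals of length $D$, \eqref{energy} gives the rough bound
\begin{equation}\label{rough}
\|u(t)-\varphi_p\|_\rho\le\lambda^{3/4}e^{CD}\le\lambda^{1/2},\qquad-D\le t\le t_3 .
\end{equation}

\step3 We describe $u$ more precisely up to time $t_1$. Let $W=w$ for $-D\le t\le0$ and $W=K_t*w(\cdot,0)$ for $0\le t\le t_1$. By Lemma \ref{accel}(i), the function $Z=W-e^{\kappa y}$ and its first four $y$-derivatives are bounded by $e^{CD-2|y|}$. Set
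\[
U=\varphi_p-\alpha\lambda^{1/2}\chi(2y/X)\,Z ,
\]
so that $U(-D)=\varphi_p$. For $|y|\le X/4$,
\begin{equation}\label{Ucore}
U=1+p-\alpha\lambda^{1/2}W+(\alpha-1)e^{\kappa'x}.
\end{equation}
In this region $(\cP-a)W=0$, and the last term of \eqref{Ucore} is $O(e^{-X/8})$ together with its derivatives. For $|y|\ge X/4$, the same bound holds for $U-\varphi_p$. Thus \eqref{asmall} and \eqref{res} give $\|\cP U\|_\rho\le C\lambda$. By \eqref{energy} and Lemma \ref{accel}(ii),
\begin{equation}\label{fine}
\|u(t_1)-U(t_1)\|_\rho\le C\lambda X^3e^{n_0/2}.
\end{equation}

\step4 After time $t_1$ we follow the heights of the two plateaus by duality. For $t_1\le t\le t_3$ let
\[
\phi=\rho+c_\rho\lambda^{1/2}\big[\kappa^{-1}e^{-\kappa d}w_y(d-y,t_1-t)-e^{-\kappa y}\big].
\]
The bracket has integral zero, is bounded by $e^{CD}$, and vanishes if $|y|\ge2D$ or $t\ge t_2$. It follows that $\phi^2\le C\rho$ and $\int\phi^2/\rho\le C$. For $|y|\le X/4$, the weight $\rho$ differs from $c_\rho\lambda^{1/2}e^{-\kappa y}$ by a bounded multiple of $e^{-\kappa''|x|}$. Hence
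\begin{equation}\label{phicore}
\phi=c_\rho\lambda^{1/2}\kappa^{-1}e^{-\kappa d}w_y(d-y,t_1-t)+O(e^{-X/8}),\qquad|y|\le X/4 .
\end{equation}
Differentiating the equation for $w$ shows that the main term in \eqref{phicore} solves the adjoint equation
\[
\phi_t+\phi_{xx}-\phi_{xxxx}+(b\phi)_x=0 .
\]
So does $\rho$ wherever $b=b_0$. Thus $\phi$ solves it up to an error $O(e^{-X/8})$ supported in $|y|\le2D$.

Let $\zeta_-$ be a cutoff supported in $(-3X,0)$ and equal to $1$ on $[-3X+1,-1]$, and let $\zeta_+(x)=\zeta_-(-x)$. The set $B=I\cap(\{|x|\le1\}\cup\{|x|\ge3X-1\})$ satisfies $\int_B\rho\le C\lambda$. By \eqref{rough}, $\int_B\rho|u|\le C\lambda$. Integrating by parts and using \eqref{asmall}, we get
\begin{equation}\label{mass}
\Big|\frac d{dt}\int\zeta_\pm\phi u\Big|\le C\int_B\rho|u|+\int_{-3X}^{3X}a|\phi u|+Ce^{-X/8}\int_{|y|\le2D}|u|\le C\lambda .
\end{equation}
By \eqref{fine} and \eqref{mass}, the numbers $m_\pm=\int\zeta_\pm\rho\,u(t_2)$ satisfy
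\[
m_\pm=\int\zeta_\pm\phi(t_1)U(t_1)\,dx+O(\lambda X^3e^{n_0/2}).
\]
Now $\int\zeta_\pm\phi=1+O(\lambda)$ and $\int_{\pm x>0}\rho\,|F\pm1|\le C\lambda X$. In the region $|y|\le X/4$ we insert \eqref{Ucore} and \eqref{phicore}. This yields
\[
m_+=p-1+O(\lambda X^3e^{n_0/2}),\qquad m_-=p+1+\Delta+O(\lambda X^3e^{n_0/2}),\qquad\Delta=-\alpha c_\rho\kappa^{-1}\lambda Q .
\]
By Lemma \ref{accel}(iii), $\Delta\ge c\lambda e^{n_0}$, so both errors are $o(\Delta)$. Define $m$ and $p'$ by $m_\pm=m(p'\mp1)$. Then
\[
m=1+\tfrac12\Delta+o(\Delta)\ge1+\lambda,\qquad|p'|\le\frac{2+\frac12\Delta+o(\Delta)}{1+\frac12\Delta+o(\Delta)}\le2 .
\]
Also $m\le C$, by \eqref{rough}.

\step5 On $[t_2,t_3]$ let $z=u-m\varphi_{p'}$, and put $I_\pm=I\cap\{\pm x>0\}$. By \eqref{res}, $\|\cP z\|_\rho\le C\lambda$. By \eqref{mass} and the choice of $m$ and $p'$, $|\int_{I_\pm}\rho z|\le C\lambda X^2$. We apply Hardy's inequality
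\[
\int_0^le^{-\kappa s}f^2ds\le4\kappa^{-2}\int_0^le^{-\kappa s}f'^2ds\qquad(f(0)=0)
\]
to $z-z(\pm X)$ on both sides of $\pm X$ in $I_\pm$. It gives $\|z\|_\rho^2\le C\kappa^{-2}\|z_x\|_\rho^2+C\lambda^2X^4$. As $\kappa X\ge1$, \eqref{energy} implies
\[
\frac d{dt}\|z\|_\rho^2\le-c\kappa^2\|z\|_\rho^2+C\kappa^2\lambda^2X^4 .
\]
Since $\kappa X\to\infty$, we conclude that $\|z(t_3)\|_\rho^2\le Ce^{-c\kappa^2X^2}+C\lambda^2X^4\le\lambda^2X^6$. Because $m\ge1$, this proves \eqref{goal}.
\end{proof}

The drift just constructed can be stored in the history.

\begin{theorem}\label{sharp}
There are absolute constants $C_*,Y_0$ with the following property. Assume that $0\le a\le\nu^2/\mu$ and $Y\ge Y_0$. Then there exist $P>0$, $v_0\in H_0^2(0,\ell)$ and, for each delay $\tau_n=nP$, $n\ge1$, a history $v_n\in C([-\tau_n,0];H_0^2(0,\ell))$ with
\[
v_n(0)=v_0,\qquad\|v_n\|_\infty\le\frac{C_*}{\log^2Y}\sqrt{\frac{\nu^3}\mu},
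\]
such that the corresponding solutions of \eqref{main} satisfy $\liminf_{n\to\infty}\tau_n^{-1}\log\|u_n(\tau_n)\|>0$.
\end{theorem}

\begin{proof}
Take $b$, $P$ and $u$ from Lemma \ref{growth}. Let $v_0=\delta u(0)$, with $\delta>0$ so small that $\|v_0\|_\infty\le\|b\|_\infty$. Fix $n$, and choose $b^{(i)}\in C_c^\infty(I\times(0,\tau_n))$, bounded by $\|b\|_\infty$ and converging to $b$ almost everywhere. The histories
\[
v^{(i)}(x,s)=b^{(i)}(x,s+\tau_n)+\chi(is)v_0(x),\qquad i=1,2,\dots,
\]
are admissible, equal $v_0$ at $s=0$, and are bounded by $2\|b\|_\infty$.

On $[0,\tau_n]$, the solution $u^{(i)}$ of \eqref{main} solves \eqref{lin} with the drift $v^{(i)}(\cdot,\cdot-\tau_n)$. The difference $u^{(i)}-\delta u$ solves the same linear equation with zero initial value and with the source $\delta(b-v^{(i)}(\cdot,\cdot-\tau_n))u_x$. This source tends to zero in $L^2(I\times(0,\tau_n))$ by dominated convergence. Hence $u^{(i)}(\tau_n)\to\delta u(\tau_n)$ in $L^2$. For $i$ large, $v_n=v^{(i)}$ gives $\|u_n(\tau_n)\|\ge\frac\delta2(1+\lambda)^n$.
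\end{proof}

\begin{corollary}
Fix $\nu,\ell>0$ and $0\le a\in L^\infty(0,\ell)$. For all sufficiently small $\mu$, the estimate \eqref{answer} holds. In particular, for small $\mu$ and with absolute implied constants,
\[
R_*\asymp\frac{\sqrt{\nu^3/\mu}}{(\log\frac1\mu)^2}\quad\text{if $a$ vanishes on a subinterval},\qquad R_*\asymp\frac{\sqrt{\nu^3/\mu}}{(\log\log\frac1\mu)^2}\quad\text{if }a\ge a_0>0 .
\]
\end{corollary}

\begin{proof}
We use the original units. For small $\mu$, the value $y=\frac12\log\frac1\mu$ is admissible in \eqref{Y}, because $y\mu\|a\|_\infty/\nu^2\le\sqrt\mu$. Therefore
\[
\tfrac12\log\tfrac1\mu\le Y\le\ell\sqrt{\nu/\mu}.
\]
The assumptions on $a$ and $Y$ in Theorems \ref{stab} and \ref{sharp} are then satisfied for small $\mu$, and \eqref{answer} follows. If $a$ vanishes on an interval of length $\ell'$, then $Y\ge\ell'\sqrt{\nu/\mu}$. If $a\ge a_0$, then $Y\mu a_0/\nu^2\le e^{-Y}$, so $Y\le2\log\frac1\mu$ for small $\mu$.
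\end{proof}

\section{Conclusion}

For fixed viscosity, interval and bounded nonnegative damping, the delay-uniform stability of the Burgers equation persists in \eqref{main} on balls of histories whose radius tends to infinity as $\mu\to0$. In the maximum norm, the best radius falls short of $\sqrt{\nu^3/\mu}$ by a factor of order $\log^2Y$. A uniformly positive damping turns this loss from a squared logarithm into a squared double logarithm, but does not remove it.

Two questions remain. The first is whether $R_*\sqrt{\mu/\nu^3}\,\log^2Y$ has a limit as $\mu\to0$. The second is whether a logarithmic loss also occurs for balls of $C([-\tau,0];H_0^2(0,\ell))$. Theorem \ref{stab} applies to such balls by the Sobolev embedding, whereas the histories in Theorem \ref{sharp} are controlled only in the maximum norm.

\end{document}
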